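# GOLDEN-RATIO FLOORS: TIGHT STATIONARITY BOUNDS FOR HETEROGENEOUS FEDERATED FINE-TUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated fine-tuning with low-rank adaptation (LoRA) requires a server to merge client adapters and truncate the result to a fixed rank. Fed3DLoRA merges them through a consensus under client-specific metrics. Its stationarity bound assumes that truncation discards only a fixed fraction of each update, and it leaves an error floor proportional to the condition number $\kappa$ of the metrics. We remove the truncation assumption and determine the floor, without changing the algorithm or adding a hypothesis. Over all metrics of condition number $\kappa$, the worst-case floor is exactly $(B+\Gamma D)^2/(1-\beta)^2$. Here $\beta$ and $B$ measure the bias of local training, $D$ measures client dispersion, and $\Gamma$ is an explicit function of $\kappa$ involving the golden ratio. For the metric that Fed3DLoRA actually uses, we prove a finer bound and a lower bound that matches it in bias, noise, dispersion and damping, up to a factor depending on the two remaining metric weights. In particular, without bias and noise the floor stays bounded as $\kappa\to\infty$ through vanishing damping. At the published hyperparameters, the guaranteed floor in this regime falls from at least $2202D^2$ to below $47D^2$.

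## 1 INTRODUCTION

Low-rank adaptation (Hu et al., 2022) makes federated fine-tuning of large models affordable for clients with limited memory and bandwidth. Clients with different resources train adapters of different ranks (Cho et al., 2024; Bai et al., 2024). The server then performs two operations that can bias training: it combines the updates, possibly with update-dependent weights, and it truncates the combination to its own rank budget.

Fed3DLoRA (Anonymous, 2027) performs both, and its main theorem bounds their effects separately. The consensus is treated as an error in an arbitrary direction, of size $\sqrt\kappa$ times the client dispersion. The truncation residual is assumed to be at most a fraction $\vartheta<1$ of the update in every round. The algorithm does not guarantee this condition, and the resulting bound diverges as $\vartheta$ approaches $(1-\beta)/(1+\beta)$. This leaves open whether the condition is needed and how much of the floor is real.

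We answer both questions using the structure of the protocol. Once a client's upload is completed with the components it never received, it is a feasible global adapter. The current cohort therefore bounds the size of the truncation residual, and the *next* cohort bounds its correlation with the descent direction. In addition, the Fed3DLoRA metric permits a large consensus correction only in directions nearly orthogonal to the mean update. We make three contributions.

(1) We prove a stationarity bound with no truncation assumption, for every $\beta<1$ and every step up to $1/L_f$. Each of its terms is at most the corresponding term of the earlier bound, even if that bound is evaluated at $\vartheta=0$ (Theorem 1).

(2) We show that its floor is exact, including the constant, over the class of metrics of condition number $\kappa$. The case $\kappa=1$ gives the exact floor of product-space averaging with SVD write-back (Theorem 2).

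(3) For the Fed3DLoRA metric, we determine the order of the floor through matching upper and lower bounds. Weak damping raises this order only in combination with bias or noise (Theorems 3 and 4).

## 2 FEDERATED FINE-TUNING SYSTEM

**Objective.** An adapter $X=\{X_\ell\}$ is a finite collection of matrices, with the LoRA scaling absorbed. The goal is to minimise a loss $f(X)$. Norms and inner products are Frobenius, taken over the whole collection. An adapter is *feasible* if every $X_\ell$ has rank at most $R$. The layer-wise truncated SVD $\Pi_R$ returns a nearest feasible adapter (Eckart & Young, 1936).

**Heterogeneous ranks and tail completion.** Training starts from a fixed feasible $X^0$. In round $t$, a cohort of clients participates with weights $w_k\ge0$ summing to one. Client $k$ downloads the leading $r_k\le R$ singular components $[X^t_\ell]_{r_k}$ and returns matrices $\tilde X_{k,\ell}$ of rank at most $r_k$. Its update, the mean update and the dispersion are

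$$\mathcal D_k=\big\{\tilde X_{k,\ell}-[X^t_\ell]_{r_k}\big\}_\ell,\qquad \bar{\mathcal D}=\sum_kw_k\mathcal D_k,\qquad \delta^2=\sum_kw_k\|\mathcal D_k-\bar{\mathcal D}\|^2. \tag{1}$$

We add a subscript $t$ when the round matters.

**Consensus and write-back.** The server chooses a linear isometry $\mathcal T$ from a core space into the adapter space and forms the cores $g_k=\mathcal T^*\mathcal D_k$, with mean $\bar g$. Given symmetric positive-definite metrics $M_k$, which may depend on the uploads, it computes

$$g^\star=\Big(\sum_kw_kM_k\Big)^{-1}\sum_kw_kM_kg_k,\qquad \mathcal D^\star=\bar{\mathcal D}+\mathcal T(g^\star-\bar g),\qquad X^{t+1}=\Pi_R(X^t+\mathcal D^\star). \tag{2}$$

We say that the metrics have *condition number $\kappa$* if $\lambda I\preceq M_k\preceq\Lambda I$ for all $k$, with $\Lambda/\lambda=\kappa$. The case $\kappa=1$ is product-space averaging.

**The Fed3DLoRA metric.** Fed3DLoRA stacks the updates of each projection family into a layer × output × input tensor. For each mode $j$ it takes leading eigenvectors of the Gram operator $\sum_kw_k\mathcal D_{k(j)}\mathcal D_{k(j)}^\top$ of the mode-$j$ unfoldings. The map $\mathcal T$ is the tensor product of these three bases, whose sizes are the *mode ranks*. On a core space of dimension $p$, the metric is

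$$M_k=\lambda I+\operatorname{Diag}(q_k)+\mu v_kv_k^\top,\qquad v_k=g_k/\|g_k\|,\qquad q_k[i]=\min\{p\,v_k[i]^2,\,c\}, \tag{3}$$

with $v_k=0$ if $g_k=0$. Several families correspond to block-diagonal $\mathcal T$ and $M_k$. For this metric we set

$$\Lambda=\lambda+\mu+c,\qquad \kappa=\Lambda/\lambda,\qquad \kappa_0=\Lambda/(\lambda+\mu).$$

**Assumptions.** We keep the first two assumptions of Anonymous (2027). Write $\mathbb E_t$ for expectation given $X^t$.

**Assumption 1** (Smoothness). *On the linear space of all adapters, $\nabla f$ is $L_f$-Lipschitz and $f\ge f^\star$.*

**Assumption 2** (Local updates). *For an effective step $\eta>0$ and constants $\beta\in[0,1)$ and $B,\sigma,D\ge0$, each round satisfies*

- *(a) $\mathbb E_t\bar{\mathcal D}_t=-\eta(\nabla f(X^t)+b_t)$, where $\|b_t\|\le\beta\|\nabla f(X^t)\|+B$;*
- *(b) $\mathbb E_t\|\bar{\mathcal D}_t-\mathbb E_t\bar{\mathcal D}_t\|^2\le\eta^2\sigma^2$;*
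- *(c) $\mathbb E_t\delta_t^2\le\eta^2D^2$.*

**The earlier bound.** Put $F_0=f(X^0)-f^\star$ and $G_T^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(X^t)\|^2$. Theorem 1 of Anonymous (2027) also assumes that the truncation residual never exceeds $\vartheta\|\mathcal D^\star_t\|$, with $\omega=\beta+\vartheta(1+\beta)<1$. For $\eta\le(1-\omega)/\big(8L_f(1+\vartheta)^2(1+\beta)^2\big)$, it gives

$$G_T^2\le\frac{2F_0}{(1-\omega)\eta T}+\frac{2L_f\eta(1+\vartheta)^2(2B^2+\sigma^2+\kappa D^2)}{1-\omega}+\frac{2\big((1+\vartheta)(B+\sqrt\kappa D)+\vartheta\sigma\big)^2}{(1-\omega)^2}. \tag{4}$$

The *floor* of such a bound is what remains when $T\to\infty$ and then $\eta\to0$.

## 3 TIGHT STATIONARITY BOUNDS

The server departs from the mean update through the consensus correction and the write-back residual,

$$\mathcal A=\mathcal D^\star-\bar{\mathcal D},\qquad \mathcal E=X^t+\mathcal D^\star-X^{t+1},$$

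so that $X^{t+1}-X^t=\bar{\mathcal D}+\mathcal A-\mathcal E$. We first bound these quantities within one round (§3.1). We then determine the floor for general metrics (§3.2) and for the Fed3DLoRA metric (§3.3). All proofs are in Appendix A.

### 3.1 GEOMETRY OF ONE SERVER STEP

Let $\varphi=(1+\sqrt5)/2$, and define

$$\nu=\frac{\kappa-1}{2\sqrt\kappa},\qquad 
\Gamma=\begin{cases}1+\nu,&\nu\le1/\varphi,\\[2pt] \sqrt{\varphi+\varphi^2\nu^2},&\nu\ge1/\varphi.\end{cases} \tag{5}$$

Note that $\nu+\sqrt{1+\nu^2}=\sqrt\kappa$. The next three statements are deterministic and use neither assumption.

**Proposition 1** (Feasible completions). *Every $X^t+\mathcal D_k$ is feasible. Consequently, $\|\mathcal E\|^2\le\delta^2+\|\mathcal A\|^2$.*

**Proposition 2** (Size and direction of the correction). *Metrics of condition number $\kappa$ satisfy $\|\mathcal A\|\le\nu\delta$. The metric (3) also satisfies*

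$$|\langle\bar{\mathcal D},\mathcal A\rangle|\le\sqrt{\kappa_0}\;\delta\,\big(\|\bar{\mathcal D}\|^2+\delta^2\big)^{1/2}. \tag{6}$$

**Proposition 3** (Total deviation). *Metrics of condition number $\kappa$ satisfy $\|\mathcal A-\mathcal E\|\le\Gamma\delta$. Moreover, $\Gamma\le\sqrt\kappa$.*

The triangle inequality and Propositions 1–2 already give the constant $\sqrt\kappa$. The sharper constant $\Gamma$ uses a property of the rank constraint: enlarging the discarded singular values cannot bring a matrix closer to the feasible set.

### 3.2 THE EXACT FLOOR FOR GENERAL METRICS

**Theorem 1** (Stationarity without a write-back assumption). *Let Assumptions 1–2 hold, let the metrics have condition number $\kappa$, and let $\eta\le1/L_f$. For all client ranks and all $T\ge1$,*

$$G_T^2\le\frac{2F_0}{(1-\beta)\eta T}+\frac{L_f\eta\,(\sigma+\Gamma D)^2}{1-\beta}+\Big(\frac{B+\Gamma D}{1-\beta}\Big)^2. \tag{7}$$

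Since $\beta\le\omega$ and $\Gamma^2\le\kappa$, each term of (7) is at most the corresponding term of (4). The floor is at most half as large and no longer contains $\sigma$. The range of admissible steps is at least eight times as wide. Taking $\eta\propto T^{-1/2}$ makes the first two terms $\mathcal O(T^{-1/2})$.

**Theorem 2** (Exactness). *Fix $\kappa\ge1$, $\beta\in[0,1)$, $B,\sigma,D\ge0$, $L_f,\eta>0$ and $\gamma<\Gamma$. There are a strongly convex quadratic $f$, valid client uploads and metrics of condition number $\kappa$ such that Assumptions 1–2 hold and*

$$\|\nabla f(X^t)\|\ge\frac{B+\gamma D}{1-\beta}\qquad\text{for every }t.$$

*The instance has full participation and equal weights, and $F_0$ does not depend on $\eta$.*

The last term of (7) therefore cannot be lowered for any value of the parameters. For product-space averaging, the exact worst-case floor is $(B+D)^2/(1-\beta)^2$.

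### 3.3 THE FLOOR OF THE FED3DLORA METRIC

For $\kappa>1$, Theorem 2 chooses the metrics adversarially. The metric (3) has the additional property (6), and its floor is governed by

$$\Xi=B^2+\kappa_0D^2+\kappa\beta^2D^2+\min\big\{\kappa D^2,\ \sqrt\kappa\,(B+\sigma)D\big\}. \tag{8}$$

**Theorem 3** (Stationarity of Fed3DLoRA). *Let Assumptions 1–2 hold, let the metrics be given by (3), and let $\eta\le1/(16L_f)$. For all client ranks, all mode ranks and all $T\ge1$,*

$$G_T^2\le\frac{16F_0}{(1-\beta)\eta T}+\frac{8L_f\eta(\sigma^2+\kappa D^2)}{1-\beta}+\frac{512\,\Xi}{(1-\beta)^2}. \tag{9}$$

*If $\beta=B=\sigma=0$, then*

$$(1-4L_f\eta)\,G_T^2\le\frac{4F_0}{\eta T}+2L_f\eta\kappa D^2+(4\kappa_0+3)D^2. \tag{10}$$

Inequality (6) alone does not give this result, because the bound on the residual $\mathcal E$ is still of order $\sqrt\kappa\,\delta$. The proof compares the residual of round $t-1$ with the uploads of round $t$. Their feasibility bounds the resulting loss of descent by half their mean squared size, plus a bias term.

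**Theorem 4** (Matching lower bound). *Fix $\mu>0$ and $c\ge2$. There is $c_0=c_0(\mu,c)>0$ with the following property. For all $\lambda\in(0,1]$, $\beta\in[0,1)$, $B,\sigma,D\ge0$ and $L_f,\eta>0$, there are a convex quadratic $f$, mode ranks and valid uploads satisfying Assumptions 1–2 for which Fed3DLoRA, started at $X^0=0$, has*

$$\|\nabla f(X^t)\|^2\ge\frac{c_0\,\Xi}{(1-\beta)^2}\qquad\text{for every }t.$$

*The instance has at most three clients, its write-back is exact, and $F_0$ does not depend on $\eta$.*

For fixed $\mu>0$ and $c\ge2$, the worst-case floor of Fed3DLoRA thus has order $\Xi/(1-\beta)^2$. Since the instance has $\vartheta=0$, restoring the write-back assumption would not lower this order.

## 4 EVALUATION OF THE BOUNDS

**Dependence on the damping.** For fixed $\mu$ and $c$ and small $\lambda$, the ratio $\kappa$ has order $1/\lambda$, whereas $\kappa_0$ is bounded. Table 1 shows three regimes that (4) does not distinguish.

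Table 1: Growth of the floor as $\lambda\to0$, with $D>0$, $\mu>0$, $c\ge2$ and the other parameters fixed.

| Mean update | Earlier bound (4) | Worst case (Theorems 3–4) |
|---|---|---|
| exact: $\beta=B=\sigma=0$ | $\mathcal O(\lambda^{-1})$ | $\Theta(1)$ |
| noise or absolute bias: $\beta=0$, $B+\sigma>0$ | $\mathcal O(\lambda^{-1})$ | $\Theta(\lambda^{-1/2})$ |
| relative bias: $\beta>0$ | $\mathcal O(\lambda^{-1})$ | $\Theta(\lambda^{-1})$ |

**Published hyperparameters.** Fed3DLoRA uses $\lambda=0.01$, $\mu=1$ and $c=10$, so $\kappa=1101$ and $\kappa_0\approx10.9$. Take $\beta=B=\sigma=0$. The floor in (4) is $2202D^2$ at $\vartheta=0$ and about $7595D^2$ at the largest reported value, $\vartheta=0.30$. With no condition on $\vartheta$, Theorem 1 gives about $721D^2$ and (10) gives about $46.6D^2$. The constant in (9) is not optimised, so (7) can be numerically smaller when bias or noise is present.

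**Scope.** Like (4), our results are conditional on Assumption 2. We do not derive it from a particular local optimiser, and its bias constants absorb any part of the gradient that low-rank clients cannot follow. The lower bounds are worst cases over dimensions and over uploads that satisfy this assumption. They concern the server rule (2), and the instances may depend on $\eta$. We do not determine the optimal dependence on $\mu$ and $c$.

## 5 RELATED WORK

The closest work is Anonymous (2027), to which the algorithm, tail completion and Assumptions 1–2 are due. Its Proposition 4 obtains the constant $\nu$ for diagonal metrics; our extension to non-commuting metrics uses the classical argument for the Kantorovich inequality. Other recent analyses of heterogeneous LoRA keep a reference-truncation term under bounded factors (Jeon et al., 2026) or a reconstruction bias in an idealised update (Qiao et al., 2026). Wang et al. (2026) analyse actual local SGD for an error-feedback protocol. They bound the tangent gradient under bounded gradients and a lower bound on the smallest retained singular value, so their guarantee and ours do not imply one another. The descent step in Theorem 1 follows the biased-SGD analysis of Ajalloeian & Stich (2020). Bounding an aggregator's deviation by the dispersion is standard in robust learning, where floors of matching order are known (Allouah et al., 2023; Ruan et al., 2026). The golden ratio arises as the equal-sparsity case of the hard-thresholding bound of Shen & Li (2018), which concerns a single sparse target. Proposition 3 concerns the mean of a cohort, and the same factor reappears as the limit of $\Gamma/\nu$. Theorem 3 uses a nearest-point inequality that is familiar from the relative concavity of thresholding (Liu & Barber, 2020), and it tracks the loss at an auxiliary iterate, as in error-feedback analyses (Stich & Karimireddy, 2020).

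## 6 CONCLUSION

Tail completion makes every client adapter feasible, and this suffices to control the write-back of Fed3DLoRA without an assumption on its residual. The resulting floor is exact over metrics of a given condition number. For the Fed3DLoRA metric, the floor has order $\Xi/(1-\beta)^2$, which identifies when weak damping is costly.

## A PROOFS

### A.1 SCOPE AND CONVENTIONS

We work in exact arithmetic. The implementation of Fed3DLoRA sets $q_k=0$ for cores below machine precision. Our upper bounds use only $0\le q_k[i]\le c$, so they also cover this guard. They hold for any way of breaking ties in the SVD.

Since $\nabla f$ grows at most linearly, Assumption 2 and Proposition 3 show by induction that all iterates have finite second moments. We repeatedly use the identity

$$\sum_kw_k\|\mathcal D_k-W\|^2=\delta^2+\|\bar{\mathcal D}-W\|^2, \tag{11}$$

which holds for every $W$.

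### A.2 PROOFS OF PROPOSITIONS 1–3

*Proof of Proposition 1.* Layer $\ell$ of $X^t+\mathcal D_k$ is $\tilde X_{k,\ell}+(X^t_\ell-[X^t_\ell]_{r_k})$. The two summands have ranks at most $r_k$ and $R-r_k$, which proves feasibility. Since $X^{t+1}$ is a nearest feasible point to $X^t+\mathcal D^\star$, we have $\|\mathcal E\|\le\|\mathcal D_k-\mathcal D^\star\|$ for every $k$. Square, average and apply (11). □

*Proof of Proposition 2.* Let $\bar M=\sum_kw_kM_k$, $y_k=g_k-\bar g$ and $a=g^\star-\bar g$. Then

$$a=\bar M^{-1}\sum_kw_kM_ky_k,\qquad \sum_kw_ky_k=0,\qquad \sum_kw_k\|y_k\|^2\le\delta^2.$$

For any vector $x$, put $u=\bar M^{-1}x$, so that $\sum_kw_kM_ku=x$. We have $\langle x,a\rangle=\sum_kw_k\langle M_ku-x,y_k\rangle$, and Cauchy–Schwarz gives

$$\langle x,a\rangle^2\le\delta^2\Big(\sum_kw_k\|M_ku\|^2-\|x\|^2\Big). \tag{12}$$

The spectral bounds imply $M_k^2\preceq(\Lambda+\lambda)M_k-\Lambda\lambda I$. Hence

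$$\sum_kw_k\|M_ku\|^2\le(\Lambda+\lambda)\langle u,x\rangle-\Lambda\lambda\|u\|^2\le\frac{(\Lambda+\lambda)^2}{4\Lambda\lambda}\|x\|^2=(1+\nu^2)\|x\|^2.$$

Taking $x=a$ in (12) gives $\|\mathcal A\|=\|a\|\le\nu\delta$.

For the metric (3), each block satisfies $M_k\succeq\lambda I+\mu v_kv_k^\top$. Therefore $g_k^\top M_k^{-1}g_k\le\|g_k\|^2/(\lambda+\mu)$, and this inequality adds over blocks. Now take $x=\bar g$. Completing the square for each client gives

$$\langle u,\bar g\rangle=\sum_kw_k\big(2\langle u,g_k\rangle-u^\top M_ku\big)\le\sum_kw_k\,g_k^\top M_k^{-1}g_k\le\frac{\|\bar{\mathcal D}\|^2+\delta^2}{\lambda+\mu}.$$

Since $M_k^2\preceq\Lambda M_k$, inequality (12) yields $\langle\bar g,a\rangle^2\le\delta^2\Lambda\langle u,\bar g\rangle$. Together with $\langle\bar{\mathcal D},\mathcal A\rangle=\langle\bar g,a\rangle$, this proves (6). □

*Proof of Proposition 3.* Put $e=\|\mathcal E\|$. If $e=0$, the bound follows from $\nu\le\Gamma$. If $\nu=0$, then $\mathcal A=0$ and it follows from Proposition 1. Assume that $e,\nu>0$.

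Let $Z=X^t+\mathcal D^\star$ and $\tau\ge0$. In each layer, passing from $Z$ to $Z+\tau\mathcal E$ multiplies the discarded singular values by $1+\tau$ and leaves the others unchanged. After sorting, no singular value has decreased. By the Eckart–Young theorem, $Z+\tau\mathcal E$ is therefore at distance at least $e$ from every feasible adapter. Applying this to each $X^t+\mathcal D_k$ and using (11), we obtain

$$e^2\le\delta^2+\|\mathcal A+\tau\mathcal E\|^2.$$

Set $\zeta=\max\{0,-\langle\mathcal A,\mathcal E\rangle/e\}$ and $\tau=\zeta/e$. Then $\|\mathcal A+\tau\mathcal E\|^2=\|\mathcal A\|^2-\zeta^2$. By Proposition 2,

$$e^2+\zeta^2\le(1+\nu^2)\delta^2,\qquad \zeta\le\|\mathcal A\|\le\nu\delta.$$

For $0<\alpha\le1/\varphi$ we have $\alpha^{-1}-1-\alpha\ge0$. Using $2\zeta e\le\alpha e^2+\zeta^2/\alpha$,

$$\begin{aligned}
\|\mathcal A-\mathcal E\|^2&\le\|\mathcal A\|^2+2\zeta e+e^2\\
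&\le\|\mathcal A\|^2+(1+\alpha)(e^2+\zeta^2)+(\alpha^{-1}-1-\alpha)\zeta^2\\
&\le\big(1+\alpha+\nu^2+\nu^2/\alpha\big)\delta^2.
\end{aligned}$$

For $\alpha=\min\{\nu,1/\varphi\}$, the last coefficient is $\Gamma^2$.

It remains to compare $\Gamma$ with $\sqrt\kappa=\nu+\sqrt{1+\nu^2}$. The case $\nu\le1/\varphi$ is immediate. Otherwise,

$$\kappa=1+2\nu^2+2\nu\sqrt{1+\nu^2}\ge1+\nu+3\nu^2\ge\varphi+\varphi^2\nu^2.\qquad\square$$

### A.3 PROOF OF THEOREM 1

Write $\nabla_t=\nabla f(X^t)$ and $S_t=X^{t+1}-X^t$. Proposition 3 gives $\mathbb E_t\|S_t-\bar{\mathcal D}_t\|^2\le\eta^2\Gamma^2D^2$. By Assumption 2 and the inequalities of Jensen and Minkowski, $\mathbb E_tS_t=-\eta(\nabla_t+b_t')$ with

$$\|b'_t\|\le\beta\|\nabla_t\|+B+\Gamma D,\qquad \mathbb E_t\|S_t-\mathbb E_tS_t\|^2\le\eta^2(\sigma+\Gamma D)^2.$$

Smoothness and $L_f\eta\le1$ give

$$\begin{aligned}
\mathbb E_tf(X^{t+1})-f(X^t)&\le-\eta\langle\nabla_t,\nabla_t+b_t'\rangle+\tfrac\eta2\|\nabla_t+b'_t\|^2+\tfrac{L_f\eta^2}2(\sigma+\Gamma D)^2\\
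&=-\tfrac\eta2\|\nabla_t\|^2+\tfrac\eta2\|b_t'\|^2+\tfrac{L_f\eta^2}2(\sigma+\Gamma D)^2.
\end{aligned}$$

By convexity of the square, $\|b'_t\|^2\le\beta\|\nabla_t\|^2+(B+\Gamma D)^2/(1-\beta)$. The expected losses telescope over $t<T$, and division by $(1-\beta)\eta T/2$ yields (7). □

### A.4 PROOF OF THEOREM 2

We build a cohort whose mean update is almost $\Gamma\delta$ in norm but which leaves the global adapter unchanged.

*Setting.* Choose integers $1\le j<R$ and a number $a\in(0,1)$, and put $\pi=j/R$. Use one square matrix of size $R+j$ and $R$ equally weighted clients of rank $R$. Every feasible matrix is then a valid upload. Use full mode ranks, so that $\mathcal T$ is an isometric isomorphism and metrics can be specified directly on the matrix space. Let

$$X^0=I_R\oplus0_j,\qquad Z=I_R\oplus aI_j.$$

Since $a<1$, we have $\Pi_R(Z)=X^0$. Let $J_k$ be the $R\times R$ diagonal projector onto the $j$ cyclically consecutive indices starting at $k$. The mean of the $J_k$ is $\pi I_R$.

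*The cohort for $\kappa=1$.* Client $k$ returns $(1-\pi)^{-1}(I_R-J_k)\oplus aI_j$, which has rank $R$. The mean upload is $Z$, so the server returns $X^0$. Here $\|\bar{\mathcal D}\|^2=ja^2$ and $\delta^2=j/(1-\pi)$. Thus $\|\bar{\mathcal D}\|/\delta\to1=\Gamma$ as $a\to1$ and $\pi\to0$.

*The cohort for $\kappa>1$.* Take $\zeta\in(0,\nu)$ and choose $j,R$ so that

$$0<\pi\le\pi_\zeta:=\frac{\nu^2-\zeta^2}{1+\nu^2}.$$

Client $k$ returns the rank-$R$ matrix $Y_k=(I_R-J_k)\oplus(a+\zeta)I_j$. The differences $z_k=Y_k-Z$ and their mean $\bar z$ satisfy

$$\|z_k\|^2=j(1+\zeta^2),\qquad \|\bar z\|^2=j(\pi+\zeta^2).$$

The choice of $\pi$ gives

$$\theta:=\frac{\|\bar z\|}{\|z_k\|}\le\frac{\nu}{\sqrt{1+\nu^2}}=\frac{\kappa-1}{\kappa+1}.$$

Let $O_k$ be a Householder reflection mapping $z_k/\|z_k\|$ to $-\bar z/\|\bar z\|$, and put

$$M_k=\tfrac{\Lambda+\lambda}2\,(I+\theta O_k).$$

This operator is symmetric, with eigenvalues in $[\lambda,\Lambda]$. Also $M_kz_k=\frac{\Lambda+\lambda}2(z_k-\bar z)$, so $\sum_kw_kM_k(Y_k-Z)=0$. By (2), $X^0+\mathcal D^\star=Z$, and the server again returns $X^0$.

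For this cohort, $\delta^2=j(1-\pi)$ and $\|\bar{\mathcal D}\|^2=j(\pi+(a+\zeta)^2)$. As $a\to1$ and $\pi\to\pi_\zeta$,

$$\frac{\|\bar{\mathcal D}\|^2}{\delta^2}\longrightarrow\nu^2+(1+\nu^2)\frac{1+2\zeta}{1+\zeta^2}.$$

If $\nu\le1/\varphi$, letting $\zeta\to\nu$ gives $(1+\nu)^2$. Otherwise, $\zeta=1/\varphi$ gives $\nu^2+\varphi(1+\nu^2)$. In both cases the value is $\Gamma^2$.

*The objective.* Fix one of these cohorts with $\gamma_0:=\|\bar{\mathcal D}\|/\delta\ge\gamma$, and let $d=\bar{\mathcal D}/\|\bar{\mathcal D}\|$. Rescale $X^0$ and all uploads by a common factor so that $\delta=\eta D$. Then $\bar{\mathcal D}=\eta\gamma_0D\,d$. Define

$$G=\frac{B+\gamma_0D}{1-\beta},\qquad f(X)=\frac{L_f}2\Big\|X-X^0-\frac G{L_f}d\Big\|^2.$$

Repeat the cohort in every round. Then $X^t=X^0$ and $\nabla f(X^t)=-Gd$ for all $t$. The bias is $b_t=(G-\gamma_0D)d$, whose norm is $\beta G+B$. The variance is zero, so Assumption 2 holds. Finally, $F_0=G^2/(2L_f)$. □

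### A.5 PROOF OF THEOREM 3

Write $h=L_f\eta$, $\nabla_t=\nabla f(X^t)$ and $u_t=\|\nabla_t+b_t\|^2$. By (11) and Assumption 2,

$$\mathbb E_t\sum_kw_k\|\mathcal D_{k,t}\|^2=\mathbb E_t\big(\|\bar{\mathcal D}_t\|^2+\delta_t^2\big)\le\eta^2(u_t+\sigma^2+D^2). \tag{13}$$

We track the loss before truncation. Put $Z^t=X^t+\mathcal D_t^\star$, with $Z^{-1}=X^0$ and $\mathcal E_{-1}=0$. Then $Z^{t-1}=X^t+\mathcal E_{t-1}$ for all $t\ge0$. Expanding both losses at $X^t$ gives

$$f(Z^t)-f(Z^{t-1})\le\langle\nabla_t,\bar{\mathcal D}_t+\mathcal A_t-\mathcal E_{t-1}\rangle+\tfrac{L_f}2\big(\|\mathcal D^\star_t\|^2+\|\mathcal E_{t-1}\|^2\big). \tag{14}$$

*Mean term.* Assumption 2(a) gives

$$\mathbb E_t\langle\nabla_t,\bar{\mathcal D}_t\rangle=\tfrac\eta2\big(\|b_t\|^2-\|\nabla_t\|^2-u_t\big). \tag{15}$$

*Consensus term.* Let $\xi_t=\bar{\mathcal D}_t-\mathbb E_t\bar{\mathcal D}_t$, so that $\nabla_t=(\xi_t-\bar{\mathcal D}_t)/\eta-b_t$. By (6),

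$$|\langle\bar{\mathcal D}_t,\mathcal A_t\rangle|\le\tfrac14\big(\|\bar{\mathcal D}_t\|^2+\delta_t^2\big)+\kappa_0\delta_t^2.$$

For the terms containing $\xi_t$ and $b_t$, use Cauchy–Schwarz and $\|\mathcal A_t\|\le\nu\delta_t$. With (13), this gives

$$\mathbb E_t\langle\nabla_t,\mathcal A_t\rangle\le\eta\Big[\tfrac14(u_t+\sigma^2+D^2)+\kappa_0D^2+\nu D(\sigma+\|b_t\|)\Big]. \tag{16}$$

*Residual term.* For a feasible $X$, define

$$\mathcal N(X)=\big\{E:\ \langle E,W\rangle\le\tfrac12\|W\|^2\text{ whenever }X+W\text{ is feasible}\big\}.$$

Since $X^t$ is a nearest feasible point to $X^t+\mathcal E_{t-1}$, we have $\|\mathcal E_{t-1}\|^2\le\|\mathcal E_{t-1}-W\|^2$ whenever $X^t+W$ is feasible. Hence $\mathcal E_{t-1}\in\mathcal N(X^t)$.

Now condition on the value of $X^t$ and fix any $E\in\mathcal N(X^t)$. By Proposition 1, we may take $W=\mathcal D_{k,t}$. Averaging over the cohort and its conditional law, and using (13), gives

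$$-\eta\langle E,\nabla_t+b_t\rangle\le\tfrac{\eta^2}2(u_t+\sigma^2+D^2).$$

The quantities $\nabla_t$, $b_t$ and $u_t$ are functions of $X^t$, and the inequality holds for every element of $\mathcal N(X^t)$. We may therefore substitute $E=\mathcal E_{t-1}$, without any independence requirement:

$$-\langle\nabla_t,\mathcal E_{t-1}\rangle\le\tfrac\eta2(u_t+\sigma^2+D^2)+\|b_t\|\,\|\mathcal E_{t-1}\|. \tag{17}$$

The term $\eta u_t/2$ cancels against (15).

*Quadratic terms.* Propositions 1–2 and Assumption 2 give

$$\mathbb E\|\mathcal E_{t-1}\|^2\le(1+\nu^2)\eta^2D^2,\qquad \mathbb E_t\|\mathcal D_t^\star\|^2\le2\eta^2(u_t+\sigma^2+\nu^2D^2). \tag{18}$$

*Summation.* Let $\bar b^2=\frac1T\sum_{t<T}\mathbb E\|b_t\|^2$. The inequalities of Minkowski and Cauchy–Schwarz give

$$\bar b\le\beta G_T+B,\qquad \frac1T\sum_{t<T}\mathbb Eu_t\le(G_T+\bar b)^2,\qquad \frac1T\sum_{t<T}\mathbb E\big[\|b_t\|\|\mathcal E_{t-1}\|\big]\le\eta\sqrt{1+\nu^2}\,D\bar b.$$

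Insert (15)–(18) into the expectation of (14), sum over $t<T$, use $f(Z^{T-1})\ge f^\star$, and divide by $\eta T$. Since $\nu+\sqrt{1+\nu^2}=\sqrt\kappa$ and $1+3\nu^2\le\kappa$, we obtain

$$\begin{aligned}
\tfrac12G_T^2\le{}&\frac{F_0}{\eta T}+\tfrac12\bar b^2+(\tfrac14+h)(G_T+\bar b)^2+(\tfrac34+h)\sigma^2\\
&+(\tfrac34+\kappa_0)D^2+\sqrt\kappa\,D(\sigma+\bar b)+\tfrac h2\kappa D^2.
\end{aligned} \tag{19}$$

If $\beta=B=\sigma=0$, then $\bar b=0$ and (19) rearranges to (10).

*Conclusion.* Suppose first that $\beta\le1/16$ and $B+\sigma\le\sqrt\kappa D$. Since $h\le1/16$,

$$\tfrac12\bar b^2+(\tfrac14+h)(G_T+\bar b)^2\le\tfrac38G_T^2+\tfrac{19}8\bar b^2\le\big(\tfrac38+\tfrac1{32}\big)G_T^2+\tfrac{19}4B^2.$$

Here we used $(G_T+\bar b)^2\le\frac65G_T^2+6\bar b^2$ and $\bar b^2\le2\beta^2G_T^2+2B^2$. Also $\sqrt\kappa D\beta G_T\le\frac1{32}G_T^2+8\kappa\beta^2D^2$. Substituting into (19) gives

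$$G_T^2\le\frac{16F_0}{\eta T}+8h\kappa D^2+76B^2+13\sigma^2+28\kappa_0D^2+16\sqrt\kappa(B+\sigma)D+128\kappa\beta^2D^2.$$

In this case $\sigma^2\le\sqrt\kappa\,\sigma D$, and the minimum in (8) equals $\sqrt\kappa(B+\sigma)D$. The last five terms therefore total at most $128\,\Xi$, which proves (9).

In the remaining cases, either $\beta>1/16$ or the minimum in (8) equals $\kappa D^2$. Either way, $B^2+\kappa D^2\le256\,\Xi$. Then (9) follows from Theorem 1 and $\Gamma^2\le\kappa$. □

### A.6 PROOF OF THEOREM 4

Implicit constants in this proof depend only on $\mu$ and $c$, and $\Theta(\cdot)$ denotes a positive quantity.

*Setting.* Use a single $1\times2$ matrix, $R=r_k=1$, and mode ranks $(1,1,2)$. Every vector of $\mathbb R^2$ is a valid update, and the write-back is exact. Since $p=2\le c$, we have $q_k[i]=2v_k[i]^2$.

Each non-zero cohort below has a diagonal input-mode Gram operator with distinct, decreasing entries. Its core coordinates are therefore the given coordinates up to signs, which do not affect $\mathcal D^\star$. Rotating, reflecting or rescaling the whole cohort transforms $\mathcal D^\star$ in the same way, because the basis moves with the cohort and (3) is scale invariant.

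For a value $G\ge0$ to be chosen, take $X^0=0$ and

$$f(X)=\tfrac{L_f}2\big(X[1]-G/L_f\big)^2.$$

Then $F_0=G^2/(2L_f)$. If $\mathcal D_t^\star[1]=0$ in every round, then $\nabla f(X^t)=(-G,0)$ for all $t$. We call $G$ *attainable* if this can happen under Assumption 2.

Zero updates show that $B/(1-\beta)$ is attainable. This settles the case $D=0$, so assume $D>0$.

*Reduction to one cohort.* For $x>0$ and $s\ge0$, an *$(x,s)$-cohort* is an equally weighted cohort with the following properties:

- its mean is $(x,s')$ for some $|s'|\le s$;
- its dispersion is at most $D$;
- its consensus has first coordinate zero.

Suppose that one exists with $s\le B+\beta x/2$ or $s\le\sigma$. We claim that

$$G=\frac{(1-\beta/2)\,x}{1-\beta}\ge\frac{x}{2(1-\beta)} \tag{20}$$

is attainable. Note that $0\le G-x=\beta G-\beta x/2$.

If $s\le B+\beta x/2$, use $\eta$ times the cohort in each round. The variance is zero, and $b_t=(G-x,-s')$ has norm at most $\beta G+B$.

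If $s\le\sigma$, additionally reflect the second coordinate of the whole cohort with probability $1/2$, independently in each round. Then $b_t=(G-x,0)$ and the variance is at most $\eta^2\sigma^2$. This proves the claim.

*A three-client cohort.* Take

$$g_1=(a,0),\qquad g_2=(-1,1),\qquad g_3=(-1,-1),\qquad a=\frac{2(\lambda+\mu+1)}{\lambda+\mu+2}.$$

The Gram operator is $\frac13\operatorname{Diag}(a^2+2,2)$. We have $q_1=(2,0)$ and $q_2=q_3=(1,1)$, so

$$\sum_kM_kg_k=\big((\lambda+\mu+2)a-2(\lambda+\mu+1),\ 0\big)=0.$$

Thus $g^\star=0$. The mean is $\big(-2/(3(\lambda+\mu+2)),0\big)$, and the dispersion is at most $2$. Negating and rescaling gives an $(x_0,0)$-cohort with $x_0=D/(3(\mu+3))$.

*A two-client cohort.* Put $\varepsilon=\sqrt\lambda$. For $\varepsilon\le\rho\le1/8$, take

$$g_\pm=\big(1\pm\rho,\ \pm\varepsilon(1\mp\rho)\big).$$

The Gram operator is $(1+\rho^2)\operatorname{Diag}(1,\varepsilon^2)$. The mean is $\bar g=(1,-\varepsilon\rho)$, and $g_\pm=\bar g\pm y$ with $y=(\rho,\varepsilon)$. The dispersion is therefore at most $2\rho\|\bar g\|$. With $\bar M=(M_++M_-)/2$ and $N=(M_+-M_-)/2$, we have

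$$g^\star-\bar g=\bar M^{-1}Ny,\qquad 
M_\pm=\varepsilon^2I+\begin{pmatrix}(2+\mu)v_\pm[1]^2&\mu v_\pm[1]v_\pm[2]\\ \mu v_\pm[1]v_\pm[2]&(2+\mu)v_\pm[2]^2\end{pmatrix}.$$

Here $v_\pm[1]=\Theta(1)$, $v_\pm[2]=\pm\Theta(\varepsilon)$ and $v_\pm[1]^2=1-v_\pm[2]^2$. It follows that

$$N_{11},N_{22}=\mathcal O(\varepsilon^2),\quad N_{12}=\Theta(\varepsilon),\quad \bar M_{11}=\Theta(1),\quad \bar M_{12}=\mathcal O(\varepsilon),\quad \bar M_{22}=\mathcal O(\varepsilon^2).$$

The smaller eigenvalue of $\bar M$ is at least $\varepsilon^2$ and the larger is at least $\bar M_{11}$. Also $\det\bar M\le\bar M_{11}\bar M_{22}$. Hence $\det\bar M=\Theta(\varepsilon^2)$. Since $Ny=\big(\mathcal O(\varepsilon^2),\ \Theta(\varepsilon\rho)+\mathcal O(\varepsilon^3)\big)$, Cramer's rule gives

$$g^\star[1]=\mathcal O(1),\qquad g^\star[2]=\Theta(\rho/\varepsilon)+\mathcal O(1).$$

Thus $\langle\bar g,g^\star\rangle=\mathcal O(1)$, while $\|\bar g\|\ge1$ and $\|g^\star\|=\Theta(\rho/\varepsilon)$ once $\rho/\varepsilon$ exceeds a constant. There is therefore $K\ge1$, depending only on $\mu$, such that

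$$\frac{|\langle\bar g,g^\star\rangle|}{\|\bar g\|\,\|g^\star\|}\le\frac{K\varepsilon}{2\rho}\le\frac12\qquad\text{whenever }K\varepsilon\le\rho\le\tfrac18. \tag{21}$$

Put $H=D/(4K\varepsilon)$. For $2D\le x\le H$, choose $\rho=D/(4x)$, which lies in the range of (21). Rotate the cohort so that $g^\star$ lies on the second axis, and rescale it so that the mean has first coordinate $x$. By (21), the mean has norm at most $2x$, and its second coordinate has absolute value at most $K\varepsilon x/\rho=x^2/H$. The dispersion is at most $4\rho x=D$. We have obtained an $(x,x^2/H)$-cohort for every $x\in[2D,H]$.

*Conclusion.* Let

$$x_*=\max\Big\{\beta H/2,\ \min\{H,\sqrt{HB}\},\ \min\{H,\sqrt{H\sigma}\}\Big\}\le H.$$

According to which entry attains the maximum, $x_*^2/H$ is at most $\beta x_*/2$, $B$ or $\sigma$. If $x_*\ge2D$, the two-client cohort makes (20) attainable with $x=x_*$. The three-client cohort always makes it attainable with $x=x_0=\Theta(D)$, which covers the case $x_*<2D$ up to a constant.

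The largest of these values and $B/(1-\beta)$ is an attainable $G$ for which $(1-\beta)^2G^2$ is at least a constant times $B^2+D^2+x_*^2$. For $\lambda\le1$ we have $H=\Theta(\sqrt\kappa D)$ and $\kappa_0\le1+c/\mu$. Hence $\Xi=\mathcal O(B^2+D^2+x_*^2)$, which proves the theorem. □
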